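# The exact limit of bias reduction for general estimating equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Penalizing the empirical likelihood (EL) by a Jeffreys-type prior removes the leading bias term from the solutions of certain estimating equations. We determine how much of the bias can be removed by any method. For an analytic estimating function on a compact sample space, the worst-case bias over a model can be made exponentially small in the sample size. We attach to every compact model a family of sets of complex measures, and prove that an exponent is attainable if the solution continues over the corresponding set. A converse holds for entire estimating functions. In models defined by convex moment inequalities, this identifies the optimal exponent among all estimators of bounded variance and shows that it can be approached with no loss of efficiency. A parallel result for estimators of subexponential range limits what any EL prior can achieve. In that class, as $\delta\to0$, the optimal exponent is asymptotic to $\pi^2\delta/2$ for least squares with design eigenvalues at least $\delta$, and to $\pi^2\delta^2/8$ for a ratio of means with denominator at least $\delta$.

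## 1 Introduction

The solution of a nonlinear estimating equation is usually biased, even when the equation itself is unbiased. Firth (1993) showed that, for the canonical parameter of an exponential family, Jeffreys' prior cancels the bias of order $1/n$. The EL method extends likelihood inference to general estimating equations (Qin and Lawless 1994), and Newey and Smith (2004) obtained the leading bias term of the maximum EL estimate (MELE). Vexler, Zou, and Hutson (2018) derived a Jeffreys-type EL prior and showed that it cancels this term when the second derivative of the estimating function has mean zero. Kosmidis and Lunardon (2024) gave empirical first-order adjustments for general *M*-estimators.

Further terms can also be removed. Jiao, Han, and Weissman (2017) analyzed the jackknife and the iterated bootstrap in the binomial model, and Schäfer (2024) obtained superalgebraic bias bounds for band-limited functionals. Lin et al. (2024) studied the jackknife for estimating equations of growing dimension. Bonhomme et al. (2026) constructed moment conditions that are orthogonal to any prescribed order. Chang and Kuchibhotla (2026) used corrections of growing order for infinitely differentiable functionals of a mean. These results do not show where the process must stop.

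That it must stop is known qualitatively. When no unbiased estimator exists, driving the bias to zero at a fixed sample size typically drives the variance to infinity (Doss and Sethuraman 1989). Derumigny and Schmidt-Hieber (2023) gave quantitative lower bounds in several nonparametric problems. On a finite sample space and without a variance constraint, the least bias is an error of best polynomial approximation, governed by the Bernstein–Walsh theory (Siciak 1962). Nacu and Peres (2005) linked analyticity to exponential rates in a related simulation problem. We know of no published result giving the optimal bias exponent for general estimating equations when the variance or the range of the estimator is controlled.

This paper has three aims: 1) to characterize the attainable exponents on an arbitrary compact model, including overidentified models; 2) to show that, under convex moment inequalities, the optimal exponent costs no efficiency; and 3) to evaluate the exponent in standard problems. The main observation is that the functionals estimable at a given exponential rate lead to a Banach algebra. Its spectrum depends only on the model and the rates, and an estimating equation can be solved inside it. This adapts Gelfand's proof of Wiener's lemma and the implicit function theorem of Arens and Calderón (1955).

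Section 2 defines the relevant sets and states the general criterion. Section 3 gives the optimal exponent and its consequences for EL. Section 4 evaluates the exponent, and Section 5 concludes. All proofs are in Appendix A.

## 2 The Bias Hull of a Model

Let $X_1,\ldots,X_n$ be independent with distribution $P\in\mathcal P$, where $\mathcal P$ is a nonempty weakly compact set of probability measures on a compact metric space $\mathcal X$. For a complex measure $\mu$, let $\|\mu\|$ be its total variation norm. Write $\mu\phi=\int\phi\,d\mu$, and $E_\mu S=\int S\,d\mu^{\otimes k}$ for a function $S$ on $\mathcal X^k$. Continuity in $\mu$ always refers to the weak topology.

Let $U\subset\mathbb C^d$ be open. The estimating function $G:\mathcal X\times U\to\mathbb C^d$ is assumed continuous, holomorphic in $\theta$, and real for real $\theta$. Put $J(\mu,\theta)=\mu\{\partial G(\cdot,\theta)/\partial\theta\}$. The parameter is a continuous map $\theta:\mathcal P\to U\cap\mathbb R^d$ such that

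$$\mu\,G\{\cdot,\theta(\mu)\}=0,\qquad \det J\{\mu,\theta(\mu)\}\ne0 \tag{1}$$

for every $\mu\in\mathcal P$. The MELE solves the same equation at the empirical distribution.

An overidentified condition $Pg(\cdot,\vartheta)=0$ is included through its EL equations, by taking

$$\theta=(\vartheta,\lambda),\qquad G(x,\theta)=\nabla_\theta\log\{1+\lambda^{\top}g(x,\vartheta)\}. \tag{2}$$

Here $\lambda(P)=0$. Condition (1) holds when $V=P(gg^\top)$ is nonsingular and $D=P(\partial g/\partial\vartheta)$ has full column rank. The leading block of $J^{-1}$ is the asymptotic covariance $(D^\top V^{-1}D)^{-1}$ of the MELE.

For an estimator $T$ of a functional $\tau$, let $\mathrm{Bias}(T)=\sup_{P\in\mathcal P}|E_PT-\tau(P)|$. We measure the size of $T$ in two ways:

$$\|T\|_2=\sup_{P\in\mathcal P}(E_P|T|^2)^{1/2},\qquad \|T\|_\infty=\sup|T|.$$

To these correspond the sets of complex measures

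$$\mathbb B_2=\{hP:P\in\mathcal P,\ P|h|^2\le1\},\qquad \mathbb B_\infty=\{\nu:\|\nu\|\le1\}.$$

A *polynomial* in $\mu$ means a polynomial in finitely many integrals $\mu\phi_j$ with continuous $\phi_j$. For $p\in\{2,\infty\}$ and $b,v>0$, define the *bias hull*

$$\mathcal K_p(b,v)=\Big\{\mu:\ \mu(\mathcal X)=1,\ \ |q(\mu)|\le\sup_{e^{-v}\mathbb B_p\,\cup\,e^{b}\mathcal P}|q|\ \text{ for all homogeneous polynomials }q\Big\}. \tag{3}$$

This set does not involve $G$ or $n$. It contains $\mathcal P$, increases with $b$ and decreases with $v$. Linear $q$ show that $\|\mu\|\le e^b$ on it, so it is compact.

We say that *the solution continues to* a set $\mathcal K\supset\mathcal P$ if $\theta$ has a continuous extension $\mathcal K\to U$ that satisfies (1). The first result concerns the solution together with its inverse Jacobian,

$$\tau(P)=\big(\theta(P),\,J\{P,\theta(P)\}^{-1}\big).$$

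*Proposition 1.* Let $p\in\{2,\infty\}$ and $b,v>0$.

(a) If the solution continues to $\mathcal K_p(b,v)$, then $\tau$ has continuous estimators $T_n$ with

$$\|T_n\|_p=O(e^{vn}),\qquad \mathrm{Bias}(T_n)=O(e^{-bn}). \tag{4}$$

(b) Suppose that $U$ contains the complex affine span of $\theta(\mathcal P)$. If $\tau$ has continuous estimators satisfying (4), then the solution continues to $\mathcal K_p(b',v')$ for all $0<b'<b$ and $v'>v$.

The hypothesis of (b) holds when $G$ is entire in $\theta$. It also holds for (2) when $g$ is entire in $\vartheta$. In these cases Proposition 1 determines the whole trade-off between bias and size on the exponential scale, with no convexity or smoothness assumption on the model.

## 3 Optimal Bias Reduction of the MELE

Define

$$b_p^*=\sup\{b>0:\ \text{the solution continues to }\mathcal K_p(b,v)\text{ for every }v>0\}. \tag{5}$$

Call the model *solid* if $\mathcal P=\{P:PW\in\mathcal C\}$, where $W$ is a continuous map from $\mathcal X$ into a Banach space, $\mathcal C$ is closed and convex, and $P_0W$ is interior to $\mathcal C$ for some $P_0$. Examples are the set of all distributions, basic closed weak neighborhoods, and models given by a strictly feasible lower bound on the eigenvalues of a design matrix. Let

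$$\psi_P(x)=-J\{P,\theta(P)\}^{-1}G\{x,\theta(P)\}$$

be the influence function of the MELE. Our main result concerns estimators of $\theta$ alone.

*Proposition 2.* Let $\mathcal P$ be solid and $p\in\{2,\infty\}$. Then $b_2^*\ge b_\infty^*>0$, and the following hold.

(a) For every $b<b_p^*$ there are estimators $T_n$ of $\theta$ with $\|T_n\|_p\le e^{o(n)}$, $\mathrm{Bias}(T_n)=O(e^{-bn})$ and

$$\sup_{P\in\mathcal P}E_P\Big|T_n-\theta(P)-\frac1n\sum_{i=1}^n\psi_P(X_i)\Big|^2=O(n^{-2}). \tag{6}$$

(b) Suppose that $U=\mathbb C^d$ and that the vectors $G(x,\theta)$, $x\in\mathcal X$, span $\mathbb C^d$ for each $\theta$. If measurable estimators of $\theta$ satisfy $\|T_n\|_p\le e^{o(n)}$ and $\mathrm{Bias}(T_n)=O(e^{-bn})$, then $b\le b_p^*$.

Under the conditions of (b), $b_2^*$ is therefore the optimal bias exponent in each of three classes: estimators with the efficiency property (6), estimators of bounded variance, and estimators of subexponential variance. The case $p=\infty$ applies to EL priors.

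*Corollary 1.* Assume the conditions of Proposition 2(b). Let $T_n$ be a penalized MELE or an EL posterior mean over a fixed bounded parameter set. The prior may depend on $n$ and on the data. Then $\mathrm{Bias}(T_n)$ is not $O(e^{-bn})$ for any $b>b_\infty^*$.

Part (a) also gives efficient estimators with exponentially small bias in overidentified problems.

*Corollary 2.* Let $g$ be continuous, and holomorphic in $\vartheta$ on a complex neighborhood of $\vartheta_0$. Suppose that $P_0g(\cdot,\vartheta_0)=0$, with $V$ nonsingular and $D$ of full column rank. There are $b>0$ and estimators of $\vartheta$ that have bias $O(e^{-bn})$ and satisfy (6) with the efficient influence function $-(D^\top V^{-1}D)^{-1}D^\top V^{-1}g$. Both properties hold uniformly over the pairs $(P,\vartheta)$ near $(P_0,\vartheta_0)$ with $Pg(\cdot,\vartheta)=0$.

## 4 Examples

Let $I(t)=\sup_y(ty-\log\cosh y)$. Thus

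$$I(t)=\tfrac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\}\quad\text{for }|t|\le1,$$

and $I(t)=\infty$ otherwise. Put

$$t(a)=\max\{t\in[0,1]:I(t)\le a\},\qquad \beta(s)=\sup\{b\ge0:I(b/s)\le b\}.$$

The map $b\mapsto b/t(b)$ is continuous and strictly increasing, and $\beta$ is its inverse. We have $\beta(s)=2s^2\{1+O(s^2)\}$ as $s\to0$, and $\beta(s)=s$ for $s\ge\log2$.

In the unrestricted model the hull is a ball.

*Proposition 3.* If $\mathcal P$ consists of all distributions on $\mathcal X$, then for both values of $p$,

$$\mathcal K_p(b,v)=\big\{\mu:\mu(\mathcal X)=1,\ \|\mu\|\le\cosh\{b/t(b+v)\}\big\}.$$

Consequently $b_2^*=b_\infty^*=\beta(s)$, where $\cosh s$ is the supremum of the radii of such balls to which the solution continues.

Consider the two estimating functions simulated by Vexler, Zou, and Hutson (2018), with data restricted to $[a_1,a_2]$. For $G=x^2-2\theta x$ and $a_1>0$, the solution continues as long as $\int x\,d\mu\ne0$. This gives $\cosh s=(\kappa+1)/(\kappa-1)$ with $\kappa=a_2/a_1$. For $G=e^x-e^{c+\theta/2}$ the same formula holds with $\kappa=e^{a_2-a_1}$.

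In regression and instrumental variable problems, some distributions do not identify the parameter, and the model must be kept away from them. The obstruction is then a real distribution outside $\mathcal P$, and a different constant appears.

*Proposition 4.* The conditions of Proposition 2(b) hold in the following problems, and the expansions hold as $\delta\to0$.

(a) *Least squares.* Let $X=(Z,Y)$ with $Z\in\mathbb R^d$, $|Z|\le1$ and $|Y|\le1$. Let $G=Z(Y-Z^\top\theta)$ and $\mathcal P=\{P:P(ZZ^\top)\succeq\delta I_d\}$. Uniformly in $d\le1/(2\delta)$,

$$b_\infty^*=\frac{\pi^2}{2}\,\delta\,\{1+O(\delta)\}.$$

(b) *Ratio of means.* Let $X=(A,B)\in[-1,1]^2$, $G=A-B\theta$ and $\mathcal P=\{P:PB\ge\delta\}$. Then

$$b_\infty^*=\frac{\pi^2}{8}\,\delta^2\,\{1+O(\delta^2)\}.$$

In (a), the sample design matrix can be singular with probability about $e^{-n\delta}$. The bias can nevertheless be reduced to about the 4.9th power of this probability.

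Case (b) is the instrumental variable problem with one instrument and a first stage of known sign. There $n\delta^2$ is, to first order, the smallest concentration parameter in the model. In the Gaussian version of this problem, Andrews and Armstrong (2017) gave an exactly unbiased estimator with infinite variance.

Both formulas have the form $\pi^2\Delta^2/8$ to first order. Here $\Delta$ is the Fisher information distance from the model to an unidentified distribution along a least favorable mixture family.

## 5 Conclusion

The limit of bias reduction for an analytic estimating equation is governed by how far its solution continues through the bias hulls of the model. In solid models this limit can be approached while retaining the efficiency of the MELE.

The results have the following limitations. The sample space is compact, and the converse statements use entire estimating functions. The construction proves existence and does not supply a fast algorithm. Estimators approaching $b_\infty^*$ are shown to have subexponential range, rather than bounded range. In overidentified models, the exact criterion concerns the solution jointly with its inverse Jacobian. In the problems of Proposition 4, we have not evaluated $b_2^*$ beyond the bound $b_2^*\ge b_\infty^*$.

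## Appendix A. Proofs

The letter $C$ denotes constants that do not depend on $n$.

A *peaked partition* consists of points $\xi_1,\ldots,\xi_M$ and a continuous partition of unity $\phi_1,\ldots,\phi_M$ with $\phi_j(\xi_j)=1$. Such partitions exist with supports of arbitrarily small diameter. As the diameters shrink, $\sum_j\phi(\xi_j)\phi_j\to\phi$ uniformly for every continuous $\phi$, and $\sum_j(\mu\phi_j)\delta_{\xi_j}\to\mu$ weakly.

***Proof of Proposition 1.*** Write $\mathcal K=\mathcal K_p(b,v)$. For a continuous $S$ on $\mathcal X^k$, $k\ge0$, put

$$[S]=\max\Big\{e^{-vk}\|S\|_p,\ e^{bk}\sup_{P\in\mathcal P}|E_PS|\Big\}.$$

Independence gives $[S\otimes S']\le[S][S']$.

*Lemma A1.* A measure $\mu$ of total mass one belongs to $\mathcal K$ if and only if $|E_\mu S|\le[S]$ for all continuous $S$.

*Proof.* For $\nu\in\mathbb B_p$ we have $|E_\nu S|\le\|S\|_p$; when $p=2$ this is the Cauchy–Schwarz inequality. If $S$ is a finite sum of products of functions of one variable, then $E_\nu S$ is a homogeneous polynomial in $\nu$. Such $S$ are uniformly dense, which proves necessity.

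For sufficiency, let $q$ be homogeneous of degree $k$ in $\nu\phi_1,\ldots,\nu\phi_M$, and let $n=km$. We construct a continuous $S$ on $\mathcal X^n$ such that

$$E_\nu S=q(\nu)^m\ \text{ for all }\nu,\qquad \|S\|_p\le(n+1)^M\sup_{\mathbb B_p}|q|^m. \tag{A.1}$$

Applying the hypothesis to $S$, taking $m$th roots and letting $m\to\infty$ then gives the inequality in (3). We use the standard multinomial bound

$$\binom n\alpha\prod_j(\alpha_j/n)^{\alpha_j}\ge(n+1)^{-M}$$

for count vectors $\alpha$ of length at most $M$ and sum $n$.

For $p=\infty$, uniform approximation allows us to assume that the $\phi_j$ form a peaked partition. Write $q^m=\sum_\alpha c_\alpha\binom n\alpha z^\alpha$, where $z_j=\nu\phi_j$. Set

$$S=\sum_{j_1,\ldots,j_n}c_{\alpha(j)}\prod_{i=1}^n\phi_{j_i}(x_i),$$

where $\alpha(j)$ is the count vector of $(j_1,\ldots,j_n)$. Then $\|S\|_\infty\le\max|c_\alpha|$. The image of $\mathbb B_\infty$ contains the torus $|z_j|=\alpha_j/n$. Cauchy's inequality on this torus gives (A.1).

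For $p=2$, let $S$ be a symmetric kernel for $q^m$ built from the $\phi_j$. Fix $P\in\mathcal P$ and expand $S$ as above in an $L^2(P)$-orthonormal basis $h_j$ of their span. Then $E_P|S|^2=\sum_\alpha\binom n\alpha|c_\alpha|^2$. For $\nu=\sum_jz_j\bar h_jP$ we have $E_\nu S=\sum_\alpha c_\alpha\binom n\alpha z^\alpha$. Cauchy's inequality on the torus $|z_j|^2=\alpha_j/n$ gives

$$\binom n\alpha|c_\alpha|^2\le(n+1)^M\sup_{\mathbb B_2}|q|^{2m}.$$

Summing over at most $(n+1)^M$ vectors $\alpha$ proves (A.1). ∎

Let $\mathcal A=\mathcal A(b,v)$ be the space of functions on $\mathcal K$ of the form

$$f(\mu)=\sum_{i=1}^\infty E_\mu S_i,\qquad S_i\text{ continuous on }\mathcal X^{k_i},\qquad \sum_i[S_i]<\infty. \tag{A.2}$$

The norm of $f$ is the infimum of $\sum_i[S_i]$ over such representations. By Lemma A1 it dominates the supremum norm. Absolutely convergent series converge in $\mathcal A$, and the norm is submultiplicative. Hence $\mathcal A$ is a commutative Banach algebra with unit.

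*Lemma A2.*

(i) Every $f\in\mathcal A$ has continuous estimators satisfying (4).

(ii) If $f\in\mathcal A$ vanishes on $\mathcal P$, it vanishes on $\mathcal K_p(b',v')$ whenever $b'<b$ and $v'>v$.

(iii) Let $z\in\mathcal A^M$, and let $O$ be an open neighborhood of $z(\mathcal K)$. For every bounded holomorphic $F$ on $O$ we have $F\circ z\in\mathcal A$ and $\|F\circ z\|_{\mathcal A}\le C\sup_O|F|$, with $C$ independent of $F$.

*Proof.* (i) Choose $i_n\ge n$ with $\sum_{i>i_n}[S_i]\le e^{-bn}$, and put

$$T_n=\sum_{i\le i_n,\ k_i\le n}S_i(X_1,\ldots,X_{k_i}).$$

Then $\|T_n\|_p\le e^{vn}\sum_i[S_i]$, and the bias is at most $e^{-bn}(1+\sum_i[S_i])$. If $f$ is real on $\mathcal P$, we may take real parts.

(ii) Before real parts are taken, $E_\mu T_n\to f(\mu)$ on $\mathcal K$. If $f=0$ on $\mathcal P$, then $[T_n]$ computed with $(b',v')$ tends to zero. Lemma A1 completes the argument.

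(iii) Let $\chi$ be a character of $\mathcal A$. The functional $\phi\mapsto\chi(\nu\mapsto\nu\phi)$ is bounded on $C(\mathcal X)$, so it is given by a measure $\mu$, of total mass one. Multiplicativity and density give $\chi(\nu\mapsto E_\nu S)=E_\mu S$ for all continuous $S$. Characters have norm one, so $|E_\mu S|\le[S]$. Thus $\mu\in\mathcal K$, and $\chi$ is evaluation at $\mu$. The joint spectrum of $z$ is therefore $z(\mathcal K)$.

The Shilov–Arens–Calderón theorem states that, if $F$ is holomorphic near the joint spectrum of $z$, some element of the algebra takes the value $F\{\chi(z)\}$ at every character $\chi$ (Hörmander 1990, Section 3.2). Hence $F\circ z\in\mathcal A$. The norm bound follows from the closed graph theorem. ∎

Let $U'$ be open with compact closure in $U$, and let $\mathcal H$ be the Banach space of bounded holomorphic maps $U'\to\mathbb C^d$. The space of holomorphic maps on $U$ is nuclear, so restriction to $\mathcal H$ is a nuclear operator (Pietsch 1972). It follows that

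$$G(x,\cdot)=\sum_{j=1}^\infty\phi_j(x)e_j,\qquad \|e_j\|_{\mathcal H}=1,\qquad \sum_j\|\phi_j\|_\infty<\infty, \tag{A.3}$$

with continuous $\phi_j$. Put $g_\mu=\sum_j(\mu\phi_j)e_j$. The function $\mu\mapsto\mu\phi_j$ has norm at most $e^b\|\phi_j\|_\infty$ in $\mathcal A$.

*Lemma A3.* If the solution continues to $\mathcal K$, then the entries of $\tau(\mu)$ belong to $\mathcal A$.

*Proof.* Take $U'\supset\theta(\mathcal K)$. By compactness and the implicit function theorem, there are $\eta,\rho>0$ with the following property. If $\mu\in\mathcal K$ and $\|g-g_\mu\|_{\mathcal H}<3\rho$, then $g$ has exactly one zero within $2\eta$ of $\theta(\mu)$, and this zero lies within $\eta$ of $\theta(\mu)$. The pair $\Psi_\mu(g)$, consisting of the zero and the inverse Jacobian of $g$ there, is holomorphic in $g$ and uniformly bounded. Uniqueness of the zero shows that

$$\Psi_\mu=\Psi_{\mu'}\ \text{ on their common domain whenever }\ |\theta(\mu)-\theta(\mu')|<\eta. \tag{A.4}$$

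Choose $M$ with $e^b\sum_{j>M}\|\phi_j\|_\infty<\rho/(2e)$. Since $\theta$ is uniformly continuous on $\mathcal K$, we can append finitely many integrals of continuous functions to $(\mu\phi_1,\ldots,\mu\phi_M)$, obtaining a vector $z(\mu)$, and choose $0<\varepsilon<\rho/M$ so that

$$\|z(\mu)-z(\mu')\|_\infty<2\varepsilon\quad\text{implies}\quad|\theta(\mu)-\theta(\mu')|<\eta.$$

Let $O$ be the $\varepsilon$-neighborhood of $z(\mathcal K)$. For $\zeta\in O$, choose $\mu\in\mathcal K$ with $\|\zeta-z(\mu)\|_\infty<\varepsilon$ and set

$$F_{j_1\ldots j_l}(\zeta)=\frac1{l!}D^l\Psi_\mu\Big(\sum_{j\le M}\zeta_je_j\Big)[e_{j_1},\ldots,e_{j_l}].$$

By (A.4) this does not depend on the choice of $\mu$, so it is holomorphic on $O$. The argument of $\Psi_\mu$ lies within $2\rho$ of $g_\mu$. Cauchy's inequality on a polydisc of radius $\rho/l$ therefore gives $|F_{j_1\ldots j_l}|\le C(e/\rho)^l$. Taylor's formula now reads

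$$\tau(\mu)=\sum_{l=0}^\infty\ \sum_{j_1,\ldots,j_l>M}F_{j_1\ldots j_l}\{z(\mu)\}\prod_{i=1}^l\mu\phi_{j_i}.$$

By Lemma A2(iii), the terms of order $l$ have total norm at most $C2^{-l}$ in $\mathcal A$. ∎

Lemmas A3 and A2(i) prove part (a).

For part (b), choose $b'<b''<b$ and $v'>v''>v$. Project the estimator of $\theta$ orthogonally onto the real affine span of $\theta(\mathcal P)$. This preserves (4). Computed with $(b'',v'')$, the numbers $[T_n-T_{n-1}]$ are bounded by a convergent geometric series, entry by entry. Thus $E_\mu T_n$ converges in $\mathcal A(b'',v'')$ to a pair $(\theta(\mu),R(\mu))$ that extends $\tau$. The vector $\theta(\mu)$ lies in the complex affine span of $\theta(\mathcal P)$, and hence in $U$.

By (A.3), its derivative in $\theta$, and Lemma A2(iii), the entries of

$$\mu\,G\{\cdot,\theta(\mu)\}\qquad\text{and}\qquad J\{\mu,\theta(\mu)\}R(\mu)-I_d$$

belong to $\mathcal A(b'',v'')$. They vanish on $\mathcal P$, so by Lemma A2(ii) they vanish on $\mathcal K_p(b',v')$. This is (1), and Proposition 1 is proved. ∎

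***Proof of Proposition 2.*** We first show that the exponents are positive.

*Lemma A4.* For every compact model, $b_2^*\ge b_\infty^*>0$.

*Proof.* The first inequality follows from $\mathbb B_2\subset\mathbb B_\infty$.

Construct the maps $\Psi_P$ of Lemma A3 with $\mathcal P$ in place of $\mathcal K$. By (A.4) and uniform continuity, they continue the solution to a set of the form

$$\mathcal N=\Big\{\mu:\mu(\mathcal X)=1,\ \|\mu\|\le2,\ \max_{j\le M}|\mu h_j-Ph_j|<3\varepsilon\text{ for some }P\in\mathcal P\Big\},$$

where the $h_j$ are real and continuous with $|h_j|\le1$. It suffices to show that $\mathcal K_\infty(b,v)\subset\mathcal N$ for some $b>0$ and all $v$.

Let $\mu=u|\mu|\in\mathcal K_\infty(b,v)$ with $|u|=1$, and let $Q=|\mu|/\|\mu\|$. We have $\int|u-1|^2d|\mu|=2(\|\mu\|-1)\le2(e^b-1)$. So we can fix $b<\varepsilon^2/2$ small enough to ensure $\|\mu\|\le2$ and $\|\mu-Q\|<\varepsilon$.

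Suppose that $\mu\notin\mathcal N$. Let $O_k\subset\mathcal X^k$ be the open set on which the sample mean of every $h_j$ is within $\varepsilon$ of $Qh_j$. Then $Q^{\otimes k}(O_k)\to1$, while Hoeffding's inequality gives $P^{\otimes k}(O_k)\le2e^{-k\varepsilon^2/2}$ for all $P\in\mathcal P$. For large $k$, the Riesz theorem provides a continuous $S$ supported in $O_k$ with $|S|\le1$ and $|E_\mu S|\ge1/2$. But $[S]\to0$, contrary to Lemma A1. ∎

*Lemma A5.* Let $c\in\mathbb C^M$ satisfy $\sum c_j=1$ and $\sum|c_j|=\cosh y$ with $y>0$. There are trigonometric polynomials $c_j(z)$ of degree at most one, nonnegative for real $z$, such that

$$c_j(iy)=c_j,\qquad \sum_jc_j(z)=1,\qquad \sum_j|c_j(z)|=\cosh(\operatorname{Im}z).$$

*Proof.* Write $c_j=(a_j+ia_j')^2$ with real $a,a'$. Then $a\perp a'$, $|a|^2-|a'|^2=1$ and $|a|^2+|a'|^2=\cosh y$. Hence $a=u\cosh(y/2)$ and $a'=u'\sinh(y/2)$ for orthonormal $u,u'$. Take $c_j(z)=\{u_j\cos(z/2)+u_j'\sin(z/2)\}^2$. ∎

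At height $y$, a trigonometric polynomial of degree $k$ is bounded by $e^{ky}$ times its maximum on the real line. So if $\mathcal P$ is convex, $P_j\in\mathcal P$ and $\mu=\sum c_jP_j$, Lemma A5 gives

$$|E_\mu S|\le e^{ky}\sup_{P\in\mathcal P}|E_PS|\qquad\text{for }S\text{ continuous on }\mathcal X^k. \tag{A.5}$$

For the rest of this proof $\mathcal P$ is solid. Fix $\varepsilon_0>0$ such that $(1-\varepsilon_0)P_0+\varepsilon_0Q\in\mathcal P$ for every distribution $Q$.

*Lemma A6.* Suppose that $\theta$ has measurable estimators with $\|T_n\|_p\le e^{o(n)}$ and bias $O(e^{-bn})$, where $b>0$. They can then be chosen continuous and symmetric. For every $0<b'<b$ there is $r>0$ such that $E_{P+\nu}T_n$ is bounded uniformly in $n$, $P\in\mathcal P$ and $\nu$ with $\nu(\mathcal X)=0$, $\|\nu\|\le r$. Moreover, uniformly in $P$ and $x$,

$$n\{E_PT_n(x,X_2,\ldots,X_n)-E_PT_n\}=\psi_P(x)+O(e^{-b'n}). \tag{A.6}$$

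*Proof.* Take $\varepsilon>0$ and a peaked partition. Replace each $X_i$ by an independent draw from $(1-\varepsilon)\sum_j\phi_j(X_i)\delta_{\xi_j}+\varepsilon P_0$, and average $T_n$ over these draws. The result is a polynomial in the $\phi_j(X_i)$, hence continuous. Its coefficients are finite because a multiple of some member of $\mathcal P$ dominates $P_0$ and all the $\delta_{\xi_j}$.

Let $P'$ be the distribution of a replaced observation. For a sufficiently fine partition, solidity gives $P'\in\mathcal P$ for all $P\in\mathcal P$, so the size of the estimator does not increase. By choosing $\varepsilon$ small and then the partition fine, depending on $n$, we also ensure $\sup_P|\theta(P')-\theta(P)|\le e^{-bn}$. Symmetrization preserves both bounds.

The real and imaginary parts of $\nu$ are multiples of differences of distributions. Hence $P+\nu=\sum c_jP_j$ with $P_j\in\mathcal P$, $\sum c_j=1$ and $\sum|c_j|\le1+2r/\varepsilon_0$. Apply (A.5) to $T_n-T_{n-1}$. For small $r$, it shows that $E_{P+\nu}T_n$ converges uniformly at rate $O(e^{-b'n})$. This proves boundedness.

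The limit is holomorphic in $\nu$ and equals $\theta$ on $\mathcal P$. By implicit differentiation, its derivative at $P$ in a direction $\nu=P'-P$ with $P'\in\mathcal P$ is $\nu\psi_P$. These directions span all measures of total mass zero. The left side of (A.6) is the derivative of $E_{P+\nu}T_n$ in the direction $\delta_x-P$, so Cauchy's inequality gives (A.6). ∎

*Part (a).* Let $0<b<b'<b''<b_p^*$. For each $i$, Proposition 1(a) gives estimators of size at most $C_ie^{n/i}$ and bias at most $C_ie^{-b''n}$. Letting $i$ increase slowly with $n$ gives estimators $T_n$ of size at most $e^{o(n)}$ and bias $O(e^{-b'n})$. Apply Lemma A6 to them.

Let $m=\lceil nb/b'\rceil$, and let $\tilde T_n$ be the average of $T_m$ over all subsamples of size $m$. It has the required size and bias. To verify (6), work with one coordinate and let

$$h_j(x_1,\ldots,x_j)=\int T_m\,d(\delta_{x_1}-P)\cdots d(\delta_{x_j}-P)\,dP^{\otimes(m-j)}.$$

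The Hoeffding components of $\tilde T_n$ are orthogonal. The $j$th has second moment

$$\sigma_j^2=\binom mj^2\binom nj^{-1}E_Ph_j^2,\qquad\text{and}\qquad\sum_j\binom mjE_Ph_j^2\le\|T_m\|_2^2.$$

By (A.6), the components of orders zero and one sum to $\theta(P)+n^{-1}\sum\psi_P(X_i)$, up to an exponentially small error.

Put $\nu=\sum_{i\le j}\zeta_i(\delta_{x_i}-P)$. The coefficient of $\zeta_1\cdots\zeta_j$ in $E_{P+\nu}T_m$ is $j!\binom mjh_j$. Cauchy's inequality with $|\zeta_i|=r/(2j)$ gives $\binom mj|h_j|\le C(2e/r)^j$. With $K=(2e/r)^2$, we obtain

$$\sum_{2\le j\le n/(2K)}\sigma_j^2\le C\sum_{2\le j\le n/(2K)}(Kj/n)^j=O(n^{-2}).$$

Since $\binom mj/\binom nj\le(m/n)^j$, the remaining terms sum to at most $(m/n)^{n/(2K)}\|T_m\|_2^2$. This is exponentially small, which proves (6).

*Part (b).* We may assume $b>0$ and apply Lemma A6. For fixed $x$, the statistic $n\{T_n(x,X_2,\ldots,X_n)-T_n\}$ has size at most $e^{o(n)}$. This is clear for $p=\infty$. For $p=2$ and $P\in\mathcal P$, the distribution

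$$P'=(1-n^{-1})P+n^{-1}\{(1-\varepsilon_0)P_0+\varepsilon_0\delta_x\}$$

belongs to $\mathcal P$ and satisfies $P'^{\otimes n}\ge\{\varepsilon_0/(en)\}\,\delta_x\otimes P^{\otimes(n-1)}$, which gives the claim.

Let $b'<b''<b$ and $v>0$. By (A.6) and the argument for Proposition 1(b), both $\theta(P)$ and $\psi_P(x)$ extend to vectors with entries in $\mathcal A(b'',v/2)$. As in that argument, the identities

$$\mu\,G\{\cdot,\theta(\mu)\}=0,\qquad J\{\mu,\theta(\mu)\}\psi_\mu(x)=-G\{x,\theta(\mu)\}$$

pass from $\mathcal P$ to $\mathcal K_p(b',v)$. By the spanning condition, $J\{\mu,\theta(\mu)\}$ is onto, and hence nonsingular. Thus the solution continues to $\mathcal K_p(b',v)$ for every $v$, and $b'\le b_p^*$. Letting $b'\uparrow b$ proves Proposition 2. ∎

***Proof of Corollaries 1 and 2.*** The estimators in Corollary 1 are bounded, so Proposition 2(b) applies with $p=\infty$.

For Corollary 2, the implicit function theorem defines the locally unique solution $(\vartheta(P),\lambda(P))$ of the EL equations on a basic closed weak neighborhood of $P_0$. This neighborhood is solid, so Proposition 2(a) applies. If $Pg(\cdot,\vartheta)=0$ with $\vartheta$ near $\vartheta_0$, the solution is $(\vartheta,0)$. Inverting $J=\begin{pmatrix}0&D^\top\\D&-V\end{pmatrix}$ gives the stated influence function. ∎

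***Proof of Proposition 3.*** Here $\mathbb B_2=\mathbb B_\infty$, as is seen by taking $P=|\nu|/\|\nu\|$. Put $t=t(b+v)$.

*The ball lies in the hull.* Let $\mu$ be finitely supported, of total mass one and norm $\cosh y$, where $0<y\le b/t$. Lemma A5 gives a curve $\mu_z$ with $\mu_{iy}=\mu$. Let $q$ be homogeneous of degree $k\ge1$ and bounded by one on $e^{-v}\mathbb B_\infty\cup e^b\mathcal P$. By the three-lines theorem,

$$\ell(s)=k^{-1}\log\sup_{x\in\mathbb R}|q(\mu_{x+is})|$$

is convex. Also $\ell(0)\le-b$ and $\ell(s)\le v+\log\cosh s$.

If $t<1$, take $s=\operatorname{artanh}t$. Then $ts=b+v+\log\cosh s$, so $s\ge y$, and convexity gives $\ell(y)\le-b+ty\le0$. If $t=1$, letting $s\to\infty$ gives the same bound. Thus $\mu$ belongs to the hull. Finitely supported measures are weakly dense in the ball, and the hull is closed.

*The hull lies in the ball.* Baran (1988) showed that the Siciak extremal function of the simplex, in the hyperplane $\sum z_j=1$, is $\operatorname{arccosh}\|z\|_1$. In particular this function is plurisubharmonic. So is its homogeneous extension

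$$\Lambda(z)=\log\Big[\|z\|_1+\big\{\|z\|_1^2-|\textstyle\sum_jz_j|^2\big\}^{1/2}\Big],$$

and so is $u=t\Lambda+(1-t)\log|\sum z_j|$. The definition of $I$ gives $u\le\log\|z\|_1+I(t)$. Hence $u\le b$ on the compact set $Y$ consisting of the ball $\|z\|_1\le e^{-v}$ and the multiples of the simplex by scalars of modulus $e^b$.

Let $\mu\in\mathcal K_p(b,v)$, and let $z_j=\mu\phi_j$ for a peaked partition. Then $|q(z)|\le\sup_Y|q|$ for homogeneous $q$. Since $Y$ is invariant under unimodular scalars, the same holds for every polynomial $q$: expand $q^m$ in homogeneous parts, bound each by Cauchy's inequality, and let $m\to\infty$.

The polynomial and plurisubharmonic hulls of a compact subset of $\mathbb C^M$ coincide (Hörmander 1990, Theorem 4.3.4). Therefore $u(z)\le b$, that is, $\sum_j|\mu\phi_j|\le\cosh(b/t)$. Refining the partition gives $\|\mu\|\le\cosh(b/t)$.

The formula for $b_p^*$ follows by letting $v\downarrow0$. ∎

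***Proof of Proposition 4.*** Put $w(z)=\sin^2(z/2)$. This maps $\mathbb C$ onto $\mathbb C$, and $|w(z)|+|1-w(z)|=\cosh(\operatorname{Im}z)$.

Let $H$ be the Poisson integral of $\min(x^2,1)$ in each half-plane. At real $x\ne\pm1$, its normal derivative from above is

$$\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{2s}{s-x}\,ds=\frac4\pi-\frac{2x}\pi\log\Big|\frac{x+1}{x-1}\Big|\le\frac4\pi .$$

Consequently $u(\zeta)=(4/\pi)|\operatorname{Im}\zeta|-H(\zeta)$ is subharmonic on $\mathbb C$. It is uniformly continuous, and $u(0)=0$. The Poisson kernel and $1-\min(x^2,1)$ are even and nonincreasing in $|x|$, so

$$H(x+iy)\ge H(iy),\qquad H(iy)=4y/\pi+o(y)\quad\text{as }y\downarrow0. \tag{A.7}$$

In the next two lemmas, $0\le z_0<z_0+\Delta<\pi$. The first uses a multiplier construction in the spirit of Beurling and Malliavin (1962).

*Lemma A7.* Let $\phi:\mathcal X\to[0,1]$ be continuous, with $P\phi\ge w(z_0+\Delta)$ on $\mathcal P$. If $b<\beta(\pi\Delta/4)$ and $v>0$, then no $\mu\in\mathcal K_\infty(b,v)$ has $\mu\phi=w(z_0)$.

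*Proof.* Choose $b<a<\beta(\pi\Delta/4)$, and put $t=t(a)$ and $\sigma=4a/(\pi t)$. Then $\sigma<\Delta$. Since $I(h)/h^2$ increases with $|h|$, we have $ah^2/t^2\ge I(h)$ for $|h|\le t$. Fix $0<\varepsilon<\min(v,a-b)$.

Hörmander's theorem (1990, Theorem 4.4.2) states that, for subharmonic $\varphi$, the equation $\bar\partial h=g$ has a solution with

$$\int|h|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

Let $\chi$ be a smooth compactly supported function, equal to one near zero and supported where $a|u|<\varepsilon/2$. Apply the theorem with $\varphi=nau$ and $g=\bar\partial\chi/\zeta$. Then $F=\chi-\zeta h$ is entire and $F(0)=1$. The mean value inequality on discs of small fixed radius gives

$$|F(\zeta)|^2\le C(1+|\zeta|)^6\exp\{nau(\zeta)+\varepsilon n\}.$$

With $\eta=(\Delta-\sigma)/8$, set

$$f(\xi)=F\Big(\frac{\xi}{nt}\Big)\,\overline{F\Big(\frac{\bar\xi}{nt}\Big)}\,\Big(\frac{\sin\eta\xi}{\eta\xi}\Big)^8.$$

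This function is entire of exponential type at most $\Delta$, and $f(0)=1$. For real $\xi$,

$$0\le f(\xi)\le C(1+|\xi|)^{-2}\exp\big[\varepsilon n-na\min\{\xi^2/(nt)^2,1\}\big].$$

By the Paley–Wiener theorem and Poisson summation, $\sum_{k\in\mathbb Z}f(k)e^{ik(z-z_0)}$ vanishes for real $z$ with $z_0+\Delta\le|z|\le\pi$. Let $r(z)$ be the partial sum over $|k|\le nt$. Then $|r|\le Ce^{(\varepsilon-a)n}$ on these two arcs. Also

$$r(z_0)\ge1,\qquad |r(z)|\le Ce^{\varepsilon n}\cosh^n(\operatorname{Im}z)\quad\text{on }\mathbb C,$$

where the last bound uses $hy-I(h)\le\log\cosh y$.

One of the functions $\{r(z)\pm r(-z)\}^2$ has modulus at least one at $z_0$. It is an even trigonometric polynomial of degree at most $2n$, so it equals $q\{w(z),1-w(z)\}$ for a homogeneous $q$ of degree $2n$. By homogeneity,

$$|q(s_1,s_2)|\le Ce^{2\varepsilon n}(|s_1|+|s_2|)^{2n}.$$

The polynomial $\nu\mapsto q\{\nu\phi,\nu(1-\phi)\}$ is therefore $O(e^{2(\varepsilon-v)n})$ on $e^{-v}\mathbb B_\infty$ and $O(e^{2(\varepsilon+b-a)n})$ on $e^b\mathcal P$. Both bounds tend to zero. The polynomial has modulus at least one at every $\mu$ of total mass one with $\mu\phi=w(z_0)$, so no such $\mu$ is in the hull. ∎

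*Lemma A8.* Let $P_z=\{1-w(z)\}Q_0+w(z)Q_1$ for two distributions $Q_0,Q_1$, and let $L>\Delta$. Suppose that $P_z\in\mathcal P$ for $z_0+\Delta\le z\le z_0+L$. If

$$b>\frac{\pi^2\Delta^2}{8}\Big(1+\frac{2b}{L^2}\Big),$$

then $P_{z_0}\in\mathcal K_\infty(b,v)$ for all sufficiently small $v$.

*Proof.* Choose $\gamma>b/L^2$ such that $b>\pi^2\Delta^2\kappa/8$, where $\kappa=1+2\gamma$. With $t=(2\kappa b)^{1/2}$, this says $4b/(\pi t)>\Delta$. By (A.7) there is $y_0>0$ with

$$2c:=bH(iy_0/t)-\Delta y_0>0.$$

Let $v<\min(c,\gamma L^2-b)$, and let $q$ be homogeneous of degree $n$ and bounded by one on $e^{-v}\mathbb B_\infty\cup e^b\mathcal P$. It suffices to prove $|q(P_{z_0})|\le C$ for large $n$, with $C$ independent of $q$. Applying this to powers of $q$ then replaces $C$ by one.

Put $f(z)=q(P_{z_0+z})e^{-n\gamma z^2}$. Since $\cosh y\le e^{y^2/2}$,

$$|f(x+iy)|\le\exp\{n(v+\kappa y^2/2-\gamma x^2)\}. \tag{A.8}$$

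Shifting the line of integration gives, for real $h$,

$$\Big|\int_{\mathbb R}f(x)e^{-inhx}dx\Big|\le C\exp\{nv-nh^2/(2\kappa)\}.$$

On $[\Delta,L]$ we have $|f|\le e^{-bn}$. Together with (A.8), this gives $\int_\Delta^\infty|f|\le Ce^{-bn}$. Now the function

$$\Phi(h)=\int_{-\infty}^{\Delta}f(x)e^{-inh(x-\Delta)}dx$$

is bounded and holomorphic in the upper half-plane. On the real line, the last two estimates bound it by $C\exp\{nv-nb\min(h^2/t^2,1)\}$. The Poisson inequality for $\log|\Phi|$ yields

$$|\Phi(h)|\le C\exp\{nv-nbH(h/t)\},\qquad \operatorname{Im}h\ge0.$$

Take $\operatorname{Im}h=y_0$ and use (A.7). It follows that the Fourier transform of $f_1(x)=f(x)e^{ny_0x}1\{x<\Delta\}$ is bounded by $Ce^{n(v-2c)}\le Ce^{-cn}$.

Integrate $f_1$ against the triangular density on $[-e^{-cn},e^{-cn}]$. The Fourier transform of this density has $L^1$ norm $2\pi e^{cn}$, so the integral is bounded by $C$. By (A.8) and Cauchy's inequality, $|f_1'|\le Cne^{vn}$ on $[-1/n,1/n]$. The integral therefore differs from $f_1(0)=q(P_{z_0})$ by at most $Cne^{(v-c)n}$, which tends to zero. ∎

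We now treat the two problems. Both models are solid. The spanning condition follows by varying $Y$ or $A$.

For least squares, take $z_0=0$ and $\Delta=2\arcsin\sqrt\delta$. If $\mu(ZZ^\top)e=0$ for a complex unit vector $e$, then $\mu\phi=0$ for $\phi=|Z^\top e|^2$. This $\phi$ takes values in $[0,1]$, and $P\phi\ge\delta$ on $\mathcal P$. By Lemma A7, $\mu(ZZ^\top)$ is nonsingular on $\mathcal K_\infty(b,v)$ whenever $b<\beta(\pi\Delta/4)$. The solution then continues as $\{\mu(ZZ^\top)\}^{-1}\mu(ZY)$.

In the other direction, let $Z$ be the first coordinate vector under $Q_1$. Under $Q_0$ let it be uniform on the other coordinate vectors, or zero if $d=1$. Since $d\delta\le1/2$, Lemma A8 applies with $L=\pi/2$. The Jacobian at $P_{z_0}=Q_0$ is singular.

For the ratio, take $\phi=(1+B)/2$, $z_0=\pi/2$ and $\Delta=\arcsin\delta$. Lemma A7 excludes $\mu B=0$. Lemma A8 applies with $B=-1$ under $Q_0$, $B=1$ under $Q_1$ and $L=\pi/2$, and here $P_{z_0}B=0$.

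In both problems, for $\Delta<1$,

$$\beta\Big(\frac{\pi\Delta}4\Big)\le b_\infty^*\le\frac{\pi^2\Delta^2}{8(1-\Delta^2)}.$$

Both sides equal $(\pi^2\Delta^2/8)\{1+O(\Delta^2)\}$. Substituting the two values of $\Delta$ proves Proposition 4. ∎
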